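# Selfish Personalized Learning from Aggregated Gradients: The Optimal Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

A client that learns selfishly from its peers has to discover which of them share its distribution. SP-CACW (Kiselman and Levy, 2026) does so by inspecting every peer's gradient separately. We determine what is possible when the client receives only $K$ aggregates per round. Suppose that $n\le M/4$ of the $M$ peers share its distribution and that at most $P$ peers take part in a round. Let $N$ be the noiseless complexity of finding an $\epsilon$-stationary point. Up to logarithms, the largest factor by which collaboration can reduce the noise term in the complexity of SGD is

$$\min\Big\{n,\;P,\;N,\;1+\sqrt{NKn/M}\Big\}.$$

The lower bound covers all algorithms, allows nonlinear aggregation, and uses only two data distributions. The matching algorithm uses only averages and needs neither separated clusters nor stationary biases. In a large federation with one aggregate per round, the optimal complexity is $\tilde\Theta(\epsilon^{-3})$.

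## 1 Introduction

Federated learning lets many clients train together without pooling their data. When their distributions differ, a shared model can serve some of them badly, which has motivated personalized methods. In the *selfish* version of the problem, one target client uses the federation only to minimize its own risk. If $n$ peers share its distribution, it can hope to train $n$ times faster, provided that it finds them.

Kiselman and Levy (2026) learn aggregation weights online for this purpose. In their pure-cluster example with constant biases, they obtain the rate of an oracle that knows the cluster, plus an overhead of order $M\log T/T$ after $T$ rounds. Their model update uses a single weighted sum, but learning the weights uses all $M$ gradients separately.

Two common settings withhold this information. Under **secure aggregation** (Bonawitz et al., 2017), the target sees only sums over groups of peers. Under **partial participation**, it hears from only a few peers in each round. We ask how small the overhead can be with $K$ aggregates per round, and answer up to logarithms.

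- **A lower bound for all algorithms.** The speedup is limited by the number of bits the target has learned about cluster membership. Bounding the rate at which it learns these bits gives a barrier of $\sqrt{NKn/M}$ (Theorem 3.1).
- **A matching algorithm.** Group averages suffice to reach this bound, with arbitrary biases outside the cluster (Theorem 4.2).
- **The optimal overhead.** The overhead is $\tilde O(M\sigma^2/(KT))$, and its coefficient $M/K$ is optimal. One aggregate per round therefore suffices for the $M/T$ overhead of SP-CACW. With separate gradients, the factor $M$ disappears.

**Related Work.** Werner et al. (2023) cluster individual gradients under a separation assumption. Even et al. (2022) prove sample lower bounds in terms of given dissimilarities between clients. Chayti et al. (2021) subtract estimated biases, which helps when the clients' Hessians are close. Kuruzov et al. (2026) study bias-cancelling weights and prove a minimax bound using quadratic clients. Closest to our feedback model, Pejó and Biczók (2020) and Xhemrishi et al. (2023) identify poor or malicious clients from group aggregates. To our knowledge, no earlier work determines how the optimization complexity depends on the number of aggregates.

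Our proofs borrow several ideas. Hiding a subpopulation inside a fixed mixture appears in the lower bound of Karimireddy et al. (2021) for permutation-invariant algorithms, whereas our bound also covers algorithms that select peers adaptively. Peng et al. (2026) hide a chain of directions in weakly biased signs. Our two information inequalities adapt the tensorization of strong data processing (see Raginsky, 2016) and the method of Acharya et al. (2023). The hard functions combine Bourgain's (1986) tree embedding with Schulman's (1996) tree codes, whose link to tree embeddings was noted by Lee et al. (2013). The algorithm filters cumulative inner products, as in Alistarh et al. (2018).

## 2 Problem Setup

**Selfish Personalization.** Client $0$ is the target and clients $1,\dots,M$ are its peers. Client $i$ has distribution $\mathcal D^{(i)}$, risk $f^{(i)}(w)=\mathbb E_{\xi\sim\mathcal D^{(i)}}\ell(w;\xi)$, and bias $b^{(i)}=\nabla f^{(i)}-\nabla f^{(0)}$. The goal is a point $\hat w$ with $\mathbb E\|\nabla f^{(0)}(\hat w)\|^2\le\epsilon^2$. The dimension is unrestricted.

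**Assumption 2.1 (Smoothness).** The function $f^{(0)}$ is $L$-smooth, and $f^{(0)}(0)-\inf f^{(0)}\le\delta$.

**Assumption 2.2 (Bounded Variance).** Each client's stochastic gradient is unbiased for its own risk and has variance at most $\sigma^2$.

**Assumption 2.3 (Hidden Cluster).** An unknown set of at least $n$ peers has distribution $\mathcal D^{(0)}$, where $1\le n\le M/4$.

**Aggregated Feedback.** Fix $1\le K\le P\le M$. In each round, the target chooses a point $w$ and at most $K$ disjoint sets of peers, called *cohorts*, with at most $P$ members in total. The target and these peers each compute a gradient at $w$ on a fresh independent sample. The target sees its own gradient and the *mean* gradient of each cohort. In a stronger variant, it sees each cohort's *multiset* of gradients without the senders' names.

SP-CACW corresponds to $K=P=M$. Polling $K$ peers individually corresponds to $P=K$.

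**Notation.** Put

$$N=\frac{L\delta}{\epsilon^2},\qquad S=\frac{\sigma^2}{\epsilon^2},\qquad u^*=\min\Big\{n,\;P,\;N,\;1+\sqrt{NKn/M}\Big\}.$$

We assume that $N$ exceeds a large absolute constant. Algorithms may be randomized and know all the numerical parameters. Tildes hide factors polylogarithmic in $M$, $N$ and $2+S$, which we have not optimized. Training alone takes $\Theta(N+NS)$ rounds (Ghadimi and Lan, 2013; Carmon et al., 2020; Arjevani et al., 2023).

## 3 Our Lower Bound

**Guiding Idea: Progress Requires Knowledge of the Cluster.** A natural way to obtain speedup $u$ is to examine about $uM/n$ peers and keep the $u$ useful ones. If each examination occupies one of the $K$ aggregates for $S$ rounds, the total cost is $SuM/(nK)+NS/u$. This is smallest at $u=\sqrt{NKn/M}$. We show that no way of pooling peers, or of combining weak evidence about many peers, does substantially better.

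**Theorem 3.1 (Lower Bound).** *Every algorithm that reaches accuracy $\epsilon$ under Assumptions 2.1–2.3 needs*

$$T=\tilde\Omega\big(N+NS/u^*\big)$$

*rounds. This holds even with multiset feedback, at most two distinct distributions, and $L$-smooth risks at all clients. It also holds if the cohort feedback is replaced by either of the following, chosen adaptively by the target:*

- *$K$ weighted sums with $O(\log M)$-bit fixed-point weights;*
- *any $O(K\log M)$-bit function of the participants' current gradients.*

The proof is in Appendix B.

### 3.1 A Family That Reveals Itself Slowly

We need functions whose stationary points encode many bits, while the gradient at any one point depends on only a few bounded unknowns.

**Lemma 3.2 (Hard Family).** *There is an absolute constant $q$ such that, for every integer $k\ge1$, the following exist with $d=O(k)$ and $1\le\Lambda=O(\log^5(2k))$:*

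- *functions $F_*$ and $(\phi_e)_{e\in\mathcal E}$ on $\mathbb R^d$, with the finite set $\mathcal E$ partitioned into $q$ colors;*
- *vectors $\mu(\theta)\in[-1,1]^{\mathcal E}$ for $\theta\in\{\pm1\}^k$;*
- *a measurable decoder $\omega:\mathbb R^d\to\{\pm1\}^k$.*

*Writing $F_\mu=F_*+\sum_e\mu_e\phi_e$, they satisfy:*

1. *At each point, at most one $\phi_e$ of each color has a nonzero gradient, and its norm is at most $\Lambda$.*
2. *For every $\mu\in[-1,1]^{\mathcal E}$, the function $F_\mu$ is $\Lambda$-smooth and $F_\mu(0)-\inf F_\mu\le\Lambda k$.*
3. *If $\omega(x)\ne\theta$, then $\|\nabla F_{\mu(\theta)}(x)\|\ge2$.*

The proof is in Appendix A. It embeds a binary tree in $\mathbb R^d$ so that descent leads forward along the branch $\theta$ and backward along every other branch.

### 3.2 Hiding the Target's Cluster

Choose $k=\tilde\Theta(N)$ with $k\ge6$ and $\Lambda^2k\le N$. Set

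$$\rho=2n/M\le\tfrac12,\qquad \gamma=q\Lambda/\sqrt S .$$

Assume $\gamma\le1/8$, since otherwise $S=\tilde O(1)$. Draw $\theta$ uniformly and, independently, draw i.i.d. membership bits $z_1,\dots,z_M\sim\mathrm{Ber}(\rho)$. Put $z_0=1$.

A sample of client $i$ consists of a uniform color $\iota$ and independent signs $(s_e)_{e\in\mathcal E}$ with means $\gamma\frac{z_i-\rho}{1-\rho}\mu_e(\theta)$. The common loss is

$$\ell(w;\iota,s)=\frac{\Lambda\epsilon^2}{L}\Big(F_*+\frac q\gamma\sum_{e\text{ of color }\iota}s_e\phi_e\Big)\Big(\frac{Lw}{\Lambda\epsilon}\Big).\tag{1}$$

By Lemma 3.2, every risk is $L$-smooth with initial gap at most $\delta$. The variance is at most $(q\Lambda\epsilon/\gamma)^2=\sigma^2$. Peers with $z_i=1$ have the target's distribution. A sample from a peer of unknown membership has a law that does not depend on $\theta$.

At a given query, a client's gradient is a known function of a *symbol* with $2q$ possible values. The symbol consists of the color and the sign of that color's active index. (If no index is active, fix one arbitrarily.)

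Consider a deterministic algorithm. Let $Y$ be its transcript, including the target's own symbols, and let

$$J=I(z;Y\mid\theta)$$

measure what the transcript reveals about the cluster. All logarithms are natural unless marked otherwise.

**Lemma 3.3 (Knowledge Limits Progress).** *For any feedback computed from the participants' current gradients,*

$$I(\theta;Y)\le\gamma^2T\,\big(1+\min\{P,\,2J\}\big).$$

**Lemma 3.4 (Feedback Limits Knowledge).** *If each round's peer feedback has at most $e^H$ possible values given the past, then*

$$J\le\min\big\{2n\log(e/\rho),\;36\rho\log(1/\rho)\,H\gamma^2T\big\}.$$

A stationary point reveals $\theta$, so success requires $I(\theta;Y)=\Omega(k)$. The two lemmas bound this information by a quadratic in $T$, which produces the square root in $u^*$. Lemma 3.3 also shows that the cohorts must change often.

**Corollary 3.5 (Lazy Cohorts).** *With mean or multiset feedback, an algorithm that selects its cohorts at most $r\ge1$ times needs $\tilde\Omega(NS/(rK))$ rounds.*

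### 3.3 Illustrative Case Study: A Large Federation

Fix $L,\delta,\sigma>0$, and let $P=M\asymp\epsilon^{-2}$ and $n=M/4$. An oracle that knows the cluster needs $\Theta(\epsilon^{-2})$ rounds. Our lower bounds, Theorem 4.2 and local SGD give the following complexities.

| Feedback per round | Optimal number of rounds |
|---|---|
| All gradients, without names | $\tilde\Theta(\epsilon^{-4})$ |
| One adaptively chosen cohort | $\tilde\Theta(\epsilon^{-3})$ |
| $K$ adaptively chosen cohorts | $\tilde\Theta(\epsilon^{-3}/\sqrt K)$ |
| All gradients, with names | $\tilde\Theta(\epsilon^{-2})$ |

The first row covers medians, trimmed means and clipping applied to the whole federation. In the worst case they gain only logarithmic factors over training alone.

## 4 Our Matching Algorithm

The peers cannot be examined once and for all, because a peer may agree with the target early in training and disagree later. Our algorithm works in phases of $\tilde O(1+S)$ rounds. Each phase finds a stationary point, decreases the target's risk, or discards a harmful peer from most cohorts at once.

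### 4.1 Auditing the Cohorts

For a cohort $C$, write $f^C$ and $b^C$ for the average risk and average bias of its members. We test the bias through two kinds of linear map:

- a *point test* $\Psi(b)=b(w)$, of size $1$;
- a *path test* $\Psi(b)=\sum_{s\in I}\langle v_s,b(w_s)\rangle$ with unit vectors $v_s$, of size $|I|$.

**Lemma 4.1 (Audit).** *Given a test of size $m$ and a tolerance $\tau>0$, there is a procedure that uses $O\big(m(1+m\sigma^2/\tau^2)\log^3M\,\log(M/p)\big)$ rounds of mean feedback and flags some of the current cohorts. With probability at least $1-p$:*

- *every unflagged cohort has $\|\Psi(b^C)\|\le\tau$;*
- *in every flagged cohort, it identifies a peer with $\|\Psi(b^{(i)})\|>\tau/2$.*

An identified peer is discarded permanently, and its cohort is *suspended* until the phase ends. Cohorts that are not suspended are *live*. Only live cohorts are audited.

### 4.2 Final Algorithm

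Let $\zeta=\epsilon/48$, and let $u$ be the largest power of $4$ not exceeding $\min\{u^*,1+S\}$. If $u=1$, run SGD on the target's data alone. Otherwise, draw a uniformly random *pool* of $\tilde O(uM/n)$ peers, large enough to contain $u$ cluster members with high probability. Then repeat the following phase, starting from the origin.

> **Algorithm 1: one phase, starting at $w_1$**
>
> Let $K'=\min\{K,|\text{pool}|\}$. Form $K'$ disjoint cohorts from the pool, each of size $\max\{1,\lfloor u/K'\rfloor\}$. If any audit leaves fewer than $K'/2$ live cohorts, **abort** and start a new phase from $w_1$.
>
> For $t=1,\dots,u$:
>
> 1. Audit the point $w_t$ with tolerance $\zeta\sqrt u$.
> 2. Let $a_t$ be the fraction of cohorts that are live. Compute an estimate $\hat h_t$ within distance $\zeta$ of $h_t=\frac1{K'}\sum_{C\text{ live}}\nabla f^C(w_t)$.
> 3. If $\|\hat h_t\|\le6\zeta$, audit $w_t$ with tolerance $\zeta\lambda$ for $\lambda=\sqrt u/2,\sqrt u/4,\dots,1$. Return to line 2 as soon as an audit suspends at least $K'/\lambda^2$ cohorts. If none does, **output** $w_t$ and stop.
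> 4. Set $v_t=\hat h_t/\|\hat h_t\|$ and $w_{t+1}=w_t-(\zeta/L)a_tv_t$.
> 5. For each power $2^j$ dividing $t$, audit the path $I=\{t-2^j+1,\dots,t\}$ with tolerance $\zeta\sqrt{u|I|}$.
>
> Start a new phase from $w_{u+1}$.

**Theorem 4.2 (Upper Bound).** *Under Assumptions 2.1–2.3, this method reaches accuracy $\epsilon$ in $\tilde O(N+NS/u^*)$ rounds of mean feedback.*

Both proofs are in Appendix C.

**Discussion.** Suppose $P\ge n$. Since $\sqrt{NM/(Kn)}\le N/n+M/K$, Theorem 4.2 gives

$$T=\tilde O\Big(N+\frac{NS}{n}+\frac{SM}{K}\Big).$$

The first two terms are the oracle's complexity. The last corresponds to an overhead $M\sigma^2/(KT)$ in the squared gradient norm.

To see that $M/K$ is optimal, take $n=M/4$, $P=M$ and $S=N=M^2/(K\lambda^2)$, with $1\le\lambda^2\le M/K$. The oracle's terms are $O(SM/(K\lambda^2))$, while Theorem 3.1 requires $\tilde\Omega(SM/(K\lambda))$ rounds. Choosing $\lambda$ to be a large power of $\log M$ forces an additive term $\tilde\Omega(SM/K)$. If $M/K$ is too small for this choice, it is itself polylogarithmic.

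**The Role of Stationary Bias.** The biases in our hard instance are bounded but depend on $w$, and this dependence is necessary. With constant biases, the target could estimate one cohort's bias once and subtract it thereafter, as in Chayti et al. (2021). Relaxing stationary bias to bounded bias, as Kiselman and Levy propose, thus has a polynomial cost under aggregated feedback.

## 5 Conclusion

We determined, up to logarithms, the speedup that a selfish client can obtain from a hidden cluster for every number of aggregates and participants. The upper bound concerns one output point and competes with the cluster oracle, rather than with arbitrary weights whose biases cancel. Its audits may shrink a cohort to a single peer, so it carries no privacy guarantee. The lower bound continues to hold under any minimum cohort size. Matching it under that restriction, or against peers who behave differently when audited, remains open.

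## A Proof of Lemma 3.2

Auxiliary notation is local to each appendix. Fix a sufficiently small absolute constant $c_0$, and set

$$r=10^{-6},\quad G=2+2\sqrt{1+\log k},\quad A=2^{14}G,\quad \kappa=c_0/G^2,\quad \eta=\kappa^3,\quad t_*=k+\tfrac14 .$$

### A.1 A Tree of Curves

Schulman (1996) proves that the nonempty binary strings can be labelled from an alphabet $[q_0]$ of absolute size with the following property. If two strings of length $l$ first differ at position $i$, then their prefixes of length $j$ have different labels for at least half of the $j\in[i,l]$. Give the empty string any label.

For a *path* $\omega\in\{\pm1\}^k$, let $c_j(\omega)\in\mathbb R^{k\times q_0}$ be $\omega_j$ times the basis vector indexed by $(j,\mathrm{label}(\omega_{<j}))$. Vectors with different $j$ are orthogonal. If $\omega$ and $\omega'$ first differ at $i$, then $c_i(\omega)=-c_i(\omega')$. Moreover, for each $l\in[i,k]$,

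$$\|c_j(\omega)-c_j(\omega')\|^2\ge2\quad\text{for at least half of the }j\in[i,l].\tag{2}$$

Let $a(s)=0$ for $s\le0$ and $a(s)=\frac{s^2}{(s+\kappa)\sqrt{1+s}}$ for $s>0$. For $s>0$,

$$\frac{a}{2s}\le a'\le\frac{2a}{s},\qquad a\le\min\Big\{\frac{s}{\sqrt{1+s}},\frac{s^2}{\kappa}\Big\},\qquad a\ge\frac{s}{2\sqrt{1+s}}\ \text{ if }s\ge\kappa,\tag{3}$$

and $|a''|=O(a/s^2)$. Define the curves

$$p_\omega(t)=\sum_{j=1}^k a(t-j)\,c_j(\omega).$$

By these bounds, $\|p_\omega'\|\le2\sqrt{1+\log k}$ and $p_\omega'$ is $O(1/\kappa)$-Lipschitz. For $x=(t,y)\in\mathbb R\times\mathbb R^{k\times q_0}$, put

$$d_\omega(x)=\sqrt{\|y-p_\omega(t)\|^2+(t-t_*)_+^2},\qquad D=\min_\omega d_\omega,\qquad \Omega(x)=\{\omega:d_\omega(x)\le D(x)+\eta\}.$$

The functions $d_\omega$ and $D$ are $G$-Lipschitz. The decoder $\omega(x)$ is the lexicographically first minimizer of $d_\omega(x)$.

**Lemma A.1 (Separation).** *If two paths in $\Omega(x)$ first differ at $i$, then $t-i\le15D(x)+r$.*

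*Proof.* Let $s=\min\{t,t_*\}-i$, so that $t-i\le s+D$. If $s<2\kappa$ we are done.

Otherwise, $[i,i+s/2]$ contains at least $(1+s)/3$ integers, all at most $k$. For each such $j$, (3) gives $a(t-j)^2\ge s^2/(16(1+s))$. By (2), the two curves are at squared distance at least $s^2/48$ at time $t$. Both are within $D+\eta$ of $y$. Hence $s\le14(D+\eta)$. ∎

### A.2 Smoothing the Distance

Where $D>0$, define

$$g_\omega=\frac{d_\omega}{D}\nabla d_\omega=\frac1D\Big(\langle p_\omega-y,p'_\omega\rangle+(t-t_*)_+,\;\;y-p_\omega\Big).$$

**Lemma A.2 (Smoothing).** *There is a $G$-Lipschitz function $\tilde D$ with $|\tilde D-D|\le r$ and an $O(G^8)$-Lipschitz gradient, with the following property. Whenever $D(x)\ge r$, some probability distribution on $\Omega(x)$ satisfies $\|\nabla\tilde D(x)-\mathbb E g_\omega\|\le\kappa$.*

*Proof.* Let $\nu=\eta/(16G^2)$, and define

$$D_1(z)=\min_{x'}\Big\{D(x')+\frac{\|z-x'\|^2}{4\nu}\Big\},\qquad \tilde D(x)=\max_z\Big\{D_1(z)-\frac{\|x-z\|^2}{2\nu}\Big\}.$$

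For Lipschitz $D$, this double envelope has an $O(1/\nu)$-Lipschitz gradient (Lasry and Lions, 1986; Attouch and Azé, 1993). Both operations preserve $G$-Lipschitz continuity, and $|\tilde D-D|\le G^2\nu$. Their optimizers satisfy $\|z-x'\|\le4G\nu$ and $\|x-z\|\le2G\nu$.

Let $B$ be the ball of radius $8G\nu=\eta/(2G)$ around $x$. Suppose $\langle\nabla D,v\rangle\le\beta$ almost everywhere in $B$. For small $h>0$, let $z$ be the maximizer for $x+hv$, and let $x'$ be the minimizer for $z-hv$. Then $\|x'-x\|\le6G\nu$, so $D(x'+hv)\le D(x')+h\beta$. It follows that $D_1(z)\le D_1(z-hv)+h\beta$, and then that $\tilde D(x+hv)\le\tilde D(x)+h\beta$. By the separating hyperplane theorem, $\nabla\tilde D(x)$ lies in the closed convex hull of the gradients of $D$ in $B$.

Now suppose $D(x)\ge r$. Each of these gradients equals $\nabla d_\omega(x')$ for a path $\omega$ nearest to some $x'\in B$, and this path belongs to $\Omega(x)$. On $B$ we have $d_\omega\ge r/2$, so $\nabla d_\omega$ is $O(G^2+1/\kappa)$-Lipschitz there. Also $\|\nabla d_\omega(x)-g_\omega\|\le G\eta/r$. Thus $\|\nabla d_\omega(x')-g_\omega\|=O(\kappa^2)$, with a constant independent of $c_0$. For small $c_0$ this is at most $\kappa$. ∎

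### A.3 The Functions

**A wall around the tree.** Let $\Theta$ vanish on $(-\infty,2r]$, with $\Theta'$ rising linearly to $1$ at $3r$ and equal to $1$ afterwards. Put

$$R=\Theta(\tilde D),\qquad \tau=t-15R-80r .$$

Then $\max\{0,D-4r\}\le R\le D$, so $\tau\le t-15D-20r$. By Lemma A.1,

$$\text{all paths in }\Omega(x)\text{ agree at every position }j\le\tau(x).\tag{4}$$

**A slope on each branch.** Let $\Gamma(0)=0$. Let $\Gamma'$ vanish outside $(0,2)$, equal $1$ on $[r,3/2]$, and interpolate linearly in between. For a string $\pi$ of length $j\in[k]$, put

$$\varphi_\pi(x)=\Gamma(\tau(x)-j)\,\mathbf 1\{\omega(x)_{\le j}=\pi\}.$$

If $\tau(x)<j$, this vanishes near $x$. Otherwise the indicator is constant near $x$ by (4), because paths nearest to nearby points belong to $\Omega(x)$. So $\varphi_\pi$ is locally either $0$ or $\Gamma(\tau-j)$. Color it by the parity of $j$.

**A sideways push at each fork.** Fix two $C^2$ functions:

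- $\chi:\mathbb R\to[0,1]$ equals $1$ on $[-\frac14,\frac14]$, vanishes outside $(-\frac12,\frac12)$, and has $|\chi'|\le8$;
- $\mathrm{sat}$ is odd, has $0\le\mathrm{sat}'\le1$, has $\mathrm{sat}'=1$ on $[-200r,200r]$, and has $\mathrm{sat}'=0$ outside $[-400r,400r]$.

Put $\psi_{j,l}(x)=\chi(t-j)\,\mathrm{sat}(y_{j,l})$, and color it by $l$. There are $q=q_0+2$ colors in all.

Define

$$F^\theta=-t+AR+40\sum_{\pi\text{ not a prefix of }\theta}\varphi_\pi-16\sum_{j,l}c_j(\theta)_{j,l}\,\psi_{j,l}.$$

Take $F_*=4G(-t+AR)$, and let the $\phi_e$ be the functions $160G\varphi_\pi$ and $64G\psi_{j,l}$. Then $4GF^\theta=F_{\mu(\theta)}$ for a vector $\mu(\theta)$ with entries in $\{0,\pm1\}$.

Property 1 follows from the supports of $\Gamma'$ and $\chi$. Near any point, only $O(1)$ of the $\phi_e$ are nonconstant, so every $F_\mu$ is $O(G^{10})$-smooth. Further, $F_\mu(0)=0$, while

$$-t+AR\ge-t+(t-t_*)_+-4r\ge-k-1,\qquad \sum_\pi|\varphi_\pi|\le2k,\qquad \sum_{j,l}|\psi_{j,l}|=O(1).$$

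This proves Property 2 with $\Lambda=O(G^{10})$.

### A.4 Every Near-Stationary Point Reveals $\theta$

Fix $x$ with $\omega(x)\ne\theta$. For Property 3, it suffices to show that $\|\nabla F^\theta(x)\|\ge1/(2G)$.

Let $j$ be an integer nearest to $t$. Put $c=c_j(\theta)$ if $j\in[k]$, and $c=0$ otherwise. Differentiation gives

$$\nabla F^\theta=Q+\lambda\nabla\tilde D,\qquad Q=(-1+40m+\vartheta,\;-\beta c),\qquad \lambda=(A-600m)\,\Theta'(\tilde D),$$

where

$$m=\sum_{i\in[k]:\ \omega(x)_{\le i}\ne\theta_{\le i}}\Gamma'(\tau-i)\in[0,2],\qquad \beta=16\chi(t-j)\,\mathrm{sat}'(\langle y,c\rangle)\in[0,16].$$

The term $\vartheta$ comes from $\chi'$ and satisfies $|\vartheta|\le16\cdot8\cdot400r\le\frac14$. Thus $\|Q\|\le96$ and $0\le\lambda\le A$. Also, $\lambda=0$ if $D<r$, and $\lambda\ge A/2$ if $D\ge4r$.

When $D\ge r$, expectations refer to the distribution in Lemma A.2. For a vector $v$, define

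$$W(v)=\mathbb E\langle g_\omega,(1,v)\rangle=\frac1D\Big(\mathbb E\langle p_\omega-y,\;p_\omega'-v\rangle+(t-t_*)_+\Big).$$

Write $\bar p=\mathbb Ep_\omega$ and $\bar p'=\mathbb Ep'_\omega$. By orthogonality,

$$\mathbb E\langle p_\omega-y,\,p'_\omega-\bar p'\rangle=\sum_i a(t-i)\,a'(t-i)\,\mathbb E\|c_i(\omega)-\mathbb Ec_i(\omega)\|^2 .$$

Nonzero terms have $0<t-i\le16D$ by Lemma A.1, and hence $a'\ge a/(32D)$ by (3). Using $(t-t_*)_+\le D$ and $\mathbb Ed_\omega^2\ge D^2$, we obtain

$$W(\bar p')\ge\frac{\mathbb E\|p_\omega-\bar p\|^2+(t-t_*)_+^2}{32D^2}\ge\frac1{32}\Big(1-\frac{\|y-\bar p\|^2}{D^2}\Big)_+ .\tag{5}$$

**Case 1: $D\ge4r$.** If $\|y-\bar p\|\ge D/2$, then $\|\mathbb Eg_\omega\|\ge1/2$. Otherwise, (5) gives $\|\mathbb Eg_\omega\|\ge1/(64G)$. Either way,

$$\|\nabla F^\theta\|\ge A/(128G)-A\kappa-96\ge1.$$

In the remaining cases $D<4r$. In each we choose $v$ with $\|(1,v)\|\le G$ and show that

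$$|\langle Q,(1,v)\rangle+\lambda W(v)|\ge\tfrac58,$$

where $\lambda W$ is read as zero if $D<r$. This suffices, because the error from Lemma A.2 is at most $AG\kappa\le1/8$.

**Case 2: $m\ge1$.** Take $v=\bar p'$, or $v=0$ if $D<r$. Since $a'\le2$, we have $\langle Q,(1,v)\rangle\ge40-\frac54-32>1$. By (5), $\lambda W(v)\ge0$.

From now on $m<1$. We have $t-\tau\le140r$ and $t\le t_*+4r$, so $i=\lfloor\tau-r\rfloor$ is at most $k$. If $i\ge1$, then $\Gamma'(\tau-i)=1$, which forces $\omega(x)_{\le i}=\theta_{\le i}$. By (4), every path in $\Omega(x)$ therefore agrees with $\theta$ at all positions up to $t-141r$. Call a path in $\Omega(x)$ *stray* if it differs from $\theta$ at a position smaller than $t$.

**Case 3: no path is stray.** Then $m=0$, and $t\le k$ because $\omega(x)\ne\theta$. Take $v=p'_\theta(t)$. All paths in $\Omega(x)$ have this velocity, so $\lambda W(v)=0$. Also, $\langle Q,(1,v)\rangle\le-\frac34$.

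Finally, suppose that a stray path exists. Then $j\in[k]$ and $s=t-j\in(0,141r)$. Write $a=a(s)$, $a'=a'(s)$ and $b=\langle y,c\rangle$. Each $\omega\in\Omega(x)$ has

$$p_\omega=p^\circ+\varsigma ac,\qquad p'_\omega=(p^\circ)'+\varsigma a'c,\qquad\text{where }\ p^\circ=\sum_{i<j}a(t-i)c_i(\theta),\quad \varsigma=\omega_j\theta_j .$$

Stray paths are those with $\varsigma=-1$. Comparing $d_\omega^2$ with its value after flipping $\omega_j$ gives

$$-4\varsigma ab\le(D+\eta)^2-D^2\le\eta.\tag{6}$$

Moreover, $t<t_*$ and $|b|\le a+5r\le200r$, so $\beta=16$.

**Case 4: a path is stray and $s\ge\kappa$.** Take $v=(p^\circ)'-a'c$. By (3), $a'\ge1/8$, so $\langle Q,(1,v)\rangle\ge-\frac54+16a'\ge\frac34$.

Stray paths contribute zero to $W(v)$, and the others contribute $2a'(a-b)/D$. Applying (6) to a stray path gives $4ab\le\eta\le4a^2$, since $a\ge\kappa/4$. Hence $\lambda W(v)\ge0$.

**Case 5: a path is stray and $s<\kappa$.** Now $\tau<j$, so $m=0$. Take $v=(p^\circ)'$, for which $\langle Q,(1,v)\rangle\le-\frac34$.

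Each path contributes $a'(a-\varsigma b)/D$ to $W(v)$. By (6), $-\varsigma b\le\min\{1,\eta/a\}\le\sqrt{\eta/a}$. By (3), $aa'\le2\kappa$ and $(a')^2/a\le4/\kappa$. Hence $\lambda W(v)\le4A\kappa/r\le\frac18$.

These cases are exhaustive, which proves Lemma 3.2. ∎

## B Remaining Proofs for Section 3

Fix $\theta$ and the current query, and let $U$ be the uniform law on symbols. A client whose membership bit is $\mathrm{Ber}(p)$ has a symbol $X$ with law

$$W_p(X)=U(X)\Big(1+\frac{p-\rho}{1-\rho}\,h(X)\Big).$$

Here $h(\iota,s)=\gamma s\mu_e(\theta)$, where $e$ is the active index of color $\iota$. So $|h|\le\gamma$ and $\mathbb E_Uh=0$. Bounding relative entropy by $\chi^2$ and then using Pinsker's inequality gives

$$\mathrm{KL}(W_p\|U)\le\gamma^2\frac{(p-\rho)^2}{(1-\rho)^2}\le\gamma^2\min\big\{1,\;2\,\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(\rho))\big\}.\tag{7}$$

We may imagine that every peer draws a symbol in every round, including those that do not participate.

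### B.1 Proof of Lemma 3.3

By data processing, $I(\theta;Y_t\mid Y_{<t})$ is at most the expected relative entropy between the law of the participating clients' symbols given $(\theta,Y_{<t})$ and the uniform product law.

Under this conditioning, the target's symbol is independent of the others and contributes at most $\gamma^2$. By convexity and (7), the participating peers contribute at most $P\gamma^2$.

For a second bound on the peers' contribution, include all $M$ of them. Let $\Pi$ be the law of $z$ given $(\theta,Y_{<t})$, and put $p_i=\Pi(z_i=1\mid z_{<i})$. Given $z_{<i}$, the $i$th symbol has law $W_{p_i}$ and is independent of the symbols of peers $1,\dots,i-1$. The chain rule, convexity and (7) bound the contribution by

$$\sum_i\mathbb E_\Pi\,\mathrm{KL}(W_{p_i}\|U)\le2\gamma^2\,\mathrm{KL}\big(\Pi\,\|\,\mathrm{Ber}(\rho)^{\otimes M}\big).$$

The expectation of the right side is $2\gamma^2I(z;Y_{<t}\mid\theta)\le2\gamma^2J$. Summing over $t$ completes the proof. ∎

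### B.2 Proof of Lemma 3.4

The first bound follows from the entropy of $z$, which is at most $M\rho\log(e/\rho)$. For the second, fix $\theta$ and let $Q_z$ be the law of the transcript. When $z_i=0$, let $z^{+i}$ be $z$ with that bit set to $1$.

**Step 1: One message is insensitive to most peers.** Write $W_1/W_0=1+\Delta$. Then $|\Delta|\le2\gamma/(1-\gamma)\le3\gamma$ and $\mathbb E_{W_0}\Delta=0$.

Fix $z$ and the past, and let $\Phi$ be this round's peer feedback. For each $i$ with $z_i=0$, put $m_i(y)=\mathbb E_z[\Delta(X^{(i)})\mid\Phi=y]$. The likelihood ratio of $\Phi$ under $z^{+i}$ against $z$ is $1+m_i$. Since $|m_i|\le\frac12$ and $\mathbb E_zm_i=0$, this round contributes

$$\mathbb E_z[-\log(1+m_i)]\le\mathbb E_zm_i^2$$

to $\mathrm{KL}(Q_z\|Q_{z^{+i}})$. The target's own symbol contributes nothing.

The variables $\Delta(X^{(i)})$ are independent. For every vector $v$, Jensen's inequality and Hoeffding's lemma give

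$$\Pr\nolimits_z(\Phi=y)\,e^{\langle v,m(y)\rangle}\le e^{9\gamma^2\|v\|^2/2}.$$

Choosing $v=m(y)/(9\gamma^2)$ yields $\|m(y)\|^2\le18\gamma^2\log(1/\Pr_z(\Phi=y))$. Averaging over $y$ and summing over rounds, we get

$$\sum_{i:z_i=0}\mathrm{KL}(Q_z\|Q_{z^{+i}})\le18\gamma^2HT.\tag{8}$$

**Step 2: A rare bit carries little information.** Send a $\mathrm{Ber}(\rho)$ bit through a channel with mutually absolutely continuous output laws $Q_0,Q_1$. We claim that the mutual information satisfies

$$I\le\rho\log(1/\rho)\,\mathrm{KL}(Q_0\|Q_1).\tag{9}$$

With $r=dQ_1/dQ_0$, we have $I=\mathbb E_{Q_0}\varphi(r)$, where

$$\varphi(r)=\rho r\log r-(1-\rho+\rho r)\log(1-\rho+\rho r).$$

In terms of $x=1-1/r$, the derivative is $\varphi'(r)=-\rho\log(1-(1-\rho)x)$. This is convex in $x$ and agrees with the line $\rho\log(1/\rho)\,x$ at $x=0$ and $x=1$. It therefore lies below that line on $[0,1]$ and above it for $x\le0$. Integrating from $r=1$ gives $\varphi(r)\le\rho\log(1/\rho)(r-1-\log r)$, which proves (9).

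**Step 3: Combining the bounds.** The membership bits are independent, so $J\le\sum_iI(z_i;Y\mid z_{-i},\theta)$. By (9) and (8),

$$J\le\frac{\rho\log(1/\rho)}{1-\rho}\;\mathbb E\sum_{i:z_i=0}\mathrm{KL}(Q_z\|Q_{z^{+i}})\le36\rho\log(1/\rho)\,H\gamma^2T.\qquad∎$$

### B.3 Proof of Theorem 3.1

**The term $N$.** Carmon et al. (2020, Theorem 2) show the following for every randomized algorithm with exact derivatives. On some $L$-smooth function with initial gap at most $\delta$, its first $\Omega(N)$ queries all have gradient norm above $2\epsilon$ with probability at least $1/2$.

Give this function, without noise, to every client, and count the output as one more query. This proves $T=\Omega(N)$. It also settles the case $\gamma>1/8$, where $S=\tilde O(1)$. Assume from now on that $\gamma\le1/8$, so that $S\ge64$.

**The term $S$.** On $\mathbb R$, take $\ell(w;\xi)=\frac L2w^2+\xi w$, where $\xi\in\{\pm\sigma\}$ has mean $4\epsilon$ or $-4\epsilon$. Split the peers as evenly as possible between these two distributions, in a fixed way. Give the target one of the two at random. The initial gap is $8\epsilon^2/L\le\delta$.

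By Markov's inequality, the output has gradient smaller than $2\epsilon$ with probability at least $3/4$, and it then identifies the target's distribution. Only the target's samples depend on this choice, and each contributes relative entropy $O(1/S)$. Pinsker's inequality gives $T=\Omega(S)$, which is the claim when $u^*=N$.

**The remaining terms.** Use instance (1). The number of cluster peers is binomial with integer mean $2n$, so it is at least $n$ with probability at least $1/2$. On that event, Markov's inequality and Property 3 show that decoding $L\hat w/(\Lambda\epsilon)$ returns $\theta$ with probability at least $3/4$.

Fix the algorithm's seed so that the overall success probability is at least $3/8$. Fano's inequality gives

$$I(\theta;Y)\ge\big(\tfrac38k-1\big)\log2\ge k/8.$$

A cohort's multiset is determined by its $2q$ symbol counts. A weighted sum is determined by the total weight on each symbol. So every feedback model in the theorem has $H=O(K\log M)$. With $x=\gamma^2T$, Lemmas 3.3 and 3.4 give

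$$k/8\le x\Big(1+\min\big\{P,\;\tilde O(n),\;\tilde O(\rho Kx)\big\}\Big).$$

Hence $x=\tilde\Omega\big(k/\min\{P,\,n,\,1+\sqrt{k\rho K}\}\big)$. Substituting $k=\tilde\Theta(N)$, $\gamma^{-2}=\tilde\Theta(S)$ and $\rho=2n/M$ finishes the proof. ∎

### B.4 Proof of Corollary 3.5

As above, we may assume $\gamma\le1/8$. Whenever cohorts are selected, add to the transcript the number of cluster members in each. Given these counts, $\theta$ and the past, the feedback is independent of $z$. The chain rule gives $J\le rK\log(M+1)$. Now combine Lemma 3.3 with $I(\theta;Y)\ge k/8$. ∎

## C Proofs and Details for Section 4

We use the geometric median-of-means estimator (Minsker, 2015). From $O((1+V/\tau^2)\log(1/p))$ independent copies of a random vector with variance at most $V$, it estimates the mean within distance $\tau$ with probability at least $1-p$.

### C.1 Proof of Lemma 4.1

Query each of the test's $m$ points once, and subtract the target's gradient from each cohort mean. This gives an unbiased estimate of $\Psi(b^C)$, with variance at most $2m\sigma^2$, for all cohorts simultaneously. Put $h=\lceil\log_2M\rceil$ and $\tau'=\tau/(4h+4)$. By repetition, estimate each $\Psi(b^C)$ within $\tau'$.

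Flag the cohorts whose estimate has norm above $\tau-\tau'$. Unflagged cohorts then have true norm at most $\tau$, and flagged ones have true norm above $\tau-2\tau'$.

Split each flagged cohort into two nearly equal halves. Estimate $\Psi$ within $\tau'$ on all first halves in parallel, and then on all second halves. Keep the half with the larger estimated norm, and repeat. A set's bias is a convex combination of its halves' biases, so each split lowers the true norm by at most $2\tau'$.

After at most $h$ splits, one peer remains, with norm above $\tau-2(h+1)\tau'=\tau/2$. A union bound over the $O(Kh)$ estimates gives the stated probability and cost. ∎

### C.2 Proof of Theorem 4.2

Put $S'=1+S$. If $u=1$, then $\min\{u^*,S'\}<4$, so the $O(NS')$ rounds of SGD meet the bound. Let $u\ge4$.

Until Step 5, assume that the initial pool contains $u$ cluster members and that all audits and estimates succeed. No cluster member is then discarded, so the pool always has at least $u$ peers. The cohorts of a phase contain between $u/2$ and $\max\{u,K'\}$ peers in total. They can therefore be formed, and they respect the cap $P$.

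**Step 1: The output is stationary.** Suppose line 3 outputs $w_t$, and consider the cohorts that were live at the last execution of line 2. Fewer than $K'/\lambda^2$ of them were suspended at level $\lambda$. Each of those had passed an audit with tolerance $2\zeta\lambda$. The survivors have bias at most $\zeta$. Thus

$$\frac1{K'}\sum_C\|b^C(w_t)\|\le\zeta+\sum_\lambda\frac{2\zeta}{\lambda}\le5\zeta .$$

We have $a_t\ge\frac12$, $\|h_t\|\le7\zeta$ and

$$h_t=a_t\nabla f^{(0)}(w_t)+\frac1{K'}\sum_Cb^C(w_t).\tag{10}$$

Hence $\|\nabla f^{(0)}(w_t)\|\le24\zeta=\epsilon/2$.

**Step 2: A completed phase decreases the risk.** Suppose cohort $C$ contributes to updates $1,\dots,t_C$. The set $\{1,\dots,t_C-1\}$ is a disjoint union of intervals audited in line 5, whose lengths are distinct powers of two below $u$. The cohort passed all these audits, as well as line 1 at time $t_C$. Therefore

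$$\sum_{t\le t_C}\langle v_t,b^C(w_t)\rangle\le\zeta\sqrt u\sum_{2^j<u}2^{j/2}+\zeta\sqrt u\le\tfrac72\zeta u .$$

At each update, $\langle h_t,v_t\rangle\ge5\zeta$. By smoothness and (10),

$$f^{(0)}(w_1)-f^{(0)}(w_{u+1})\ge\frac\zeta L\sum_{t=1}^u\Big(a_t\langle\nabla f^{(0)}(w_t),v_t\rangle-\frac\zeta2\Big)\ge\frac{\zeta^2u}{L}\Big(5-\frac72-\frac12\Big)=\frac{\zeta^2u}{L}.$$

Aborted phases leave the starting point unchanged. So at most $48^2N/u$ phases are completed.

**Step 3: Few phases abort.** An aborted phase discards more than $K'/2$ peers. It thus removes more than $K/2$ peers or halves the pool. The number of aborted phases is $\tilde O(1+uM/(nK))$. This is $\tilde O(N/u)$, because $u\le N$ and $4\le u\le1+\sqrt{NKn/M}$.

**Step 4: A phase costs $\tilde O(S')$ rounds.** Recall that $u\le S'$.

- Line 1 costs $\tilde O(S'/u)$ per iteration.
- Line 2 costs $\tilde O(S'/u)$ per execution, because one round estimates $h_t$ with variance at most $2\sigma^2/u$.
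- A path audit costs $\tilde O(|I|S'/u)$, and the audited lengths sum to $O(u\log u)$.
- A run of line 3 that returns at level $\lambda$ costs $\tilde O(S'/\lambda^2)$, including the repeated line 2. It suspends at least $K'/\lambda^2$ of the $K'$ cohorts, so all such runs together cost $\tilde O(S')$.
- At most one run of line 3 ends in an output or an abort, and it costs $\tilde O(S')$.

The method therefore stops within $\tilde O(S'N/u)=\tilde O(N+NS/u^*)$ rounds.

**Step 5: Failures are negligible.** Give each audit and estimate failure probability $p$. By the Chernoff bound for sampling without replacement, a pool of $\min\{M,O((uM/n)\log(1/p))\}$ peers contains $u$ cluster members except with probability $p$. If the method exhausts its round budget $T$, or the pool falls below $u$ peers, stop and output the current point.

The total failure probability is $O(Tp)$. Every iterate is within $T\zeta/L$ of the origin, so its gradient norm is at most $\sqrt{2L\delta}+T\zeta$. Taking $p$ to be a sufficiently small inverse polynomial in $MNS'$ makes failures contribute at most $\epsilon^2/2$. Together with Step 1, this gives $\mathbb E\|\nabla f^{(0)}(\hat w)\|^2\le\epsilon^2$. ∎
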